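# The noise threshold for exponential memory in Hopfield networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hopfield network corrects errors by descending a quadratic energy, one neuron at a time. Hillar and Tran found networks on $n$ neurons with $2^{\Theta(\sqrt n)}$ memories that withstand random bit flips at any rate below $1/2$. Later networks store $2^{\Omega(n)}$ memories, but are only known to correct a small fraction of worst-case errors. We determine exactly how much noise is compatible with $2^{\Omega(n)}$ memories. Suppose that each neuron is flipped with probability $p\le 1/2$, after which an adversary flips up to $\rho n$ more. Then such storage is possible if and only if $2p+4\rho<1$. In particular, exponentially many memories can each attract every state within distance $(1/4-\epsilon)n$, which meets Plotkin's bound for arbitrary binary codes. The networks have bounded degree and bounded integer weights, and they recover a memory in $O(\ln n)$ sweeps.

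**Introduction.** The Hopfield network [1] stores binary patterns as fixed points of $n$ symmetrically coupled threshold neurons [2], and retrieves a pattern by running its dynamics from a damaged copy. With Hebbian weights it holds on the order of $n/\ln n$ random patterns exactly [3]. Far more can be held when the patterns are chosen together with the weights. The network is then an error-correcting code that serves as its own decoder, and the decoder is exposed to the same noise as the message.

Hillar and Tran [4] stored the cliques of a graph in this way. They obtained $2^{(1+o(1))\sqrt{2n}}$ memories that tolerate independent flips at any rate below $1/2$; see [5] for hypergraph versions. Fiete, Schwab and Tran [6] reached $2^{\Omega(n/\ln n)}$ memories with disjoint majority clusters. Both designs need the errors to be random: $O(\sqrt n)$ well-chosen flips defeat the first, and $O(\ln n)$ defeat the second. The closest earlier result is that of Chaudhuri and Fiete [7], whose expander networks have $2^{\Omega(n)}$ memories. They correct a small constant fraction of errors in an input layer, which is briefly clamped while the other neurons settle. Recently, Kafraj, Krotov and Latham [8] obtained capacity exponential in the number of hidden units of a continuous network, under Gaussian noise on the visible units.

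This note constructs Hopfield networks with $2^{\Omega(n)}$ memories that recover from random flips at rate $p$, followed by adversarial flips at rate $\rho$, whenever
$$2p+4\rho<1. \tag{1}$$
No binary code of positive rate tolerates more, whatever its decoder. The case $\rho=0$ gives the noise tolerance of [4] at positive rate. The case $p=0$ gives the optimal worst-case fraction $1/4$. Every neuron is counted in $n$, every neuron may be corrupted, and none is clamped.

**Background.** A Hopfield network consists of a symmetric matrix $\mathbf J$ with zero diagonal and a threshold vector $\theta$. A state $\mathbf x\in\{0,1\}^n$ has energy $-\frac12\mathbf x^\top\mathbf J\mathbf x+\theta^\top\mathbf x$. Updating neuron $i$ sets $x_i=1$ if $\sum_jJ_{ij}x_j>\theta_i$, and $x_i=0$ otherwise. Equivalently, $x_i$ becomes $1$ exactly when that value has strictly lower energy. Since $x_i^2=x_i$, every quadratic polynomial is the energy of such a network, up to an additive constant. A *memory* is a state fixed by all updates.

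A *sweep* updates each neuron once, one at a time. We treat both customary orders.

- In the *cyclic order*, used in [6], every sweep runs through $1,\dots,n$. Any other order prescribed in advance reduces to this one by relabeling.
- In the *random order*, used in [4], one uniformly random permutation is drawn and kept for all sweeps. It is independent of the initial state.

The *$p$-corruption* of $\mathbf x$ flips each bit independently with probability $p\in[0,1/2]$. A family of networks has *robustness index* $1/2$, in the sense of [4], when its memories tolerate rates $p$ tending to $1/2$ with failure probability tending to $0$. A memory is *$r$-stable* if it attracts every state within Hamming distance $r$.

These two kinds of noise can be combined. A *$(p,\rho)$-corruption* of $\mathbf x$ is a $p$-corruption followed by at most $\rho n$ further flips. The further flips are chosen, possibly at random, by an adversary who sees the network, $\mathbf x$, and the random flips. The adversary knows the cyclic order but does not see the random one.

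**Results.** We begin with a code $\mathcal C\subset\{\pm1\}^{qN}$ of at least $2^N$ words, where $q$ is a constant. On the cube $[-1,1]^{qN}$ we define a distance $d$ that measures both kinds of noise at once. On average, random flips move a codeword by $2pN$, while adversarial flips move it by at most $4\rho N$.

Next we construct a quadratic polynomial
$$G(z,y)=Q(z)-\sum_k y_k\,\ell_k(z), \tag{2}$$
where $z$ lies in the cube, $Q$ is quadratic, the $\ell_k$ are affine, and the $y_k\in\{0,1\}$ are $O(N)$ neurons called *detectors*. Out to distance almost $N$ from any codeword $c$, the function $\min_yG(z,y)$ approximates $d(z,c)$ and slopes down toward $c$.

The difficulty is that the adversary can afford to rewrite every detector. A neuron has no self-coupling, so it forgets its value when updated, and wrong detectors might erase the message before they are corrected. To prevent this, each coordinate $z_e$ is represented as the mean of a *pool* $\mathbf s_e\in\{\pm1\}^L$ of $L$ neurons, written in the spin variables $s=2x-1$. A pool $\mathbf s$ with mean $\bar s$ has internal energy
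$$U(\mathbf s)=\frac1L\sum_{a=1}^L\vartheta_as_a+\frac{1-\bar s^2}{2},\qquad \vartheta_a=-1+\frac{2a-1}{L}. \tag{3}$$
Under (3), each neuron compares the pool mean with its own threshold $\vartheta_a$. A sweep in random order then sorts the pool but barely changes its mean. For the random order we use the energy
$$E=\sum_eU(\mathbf s_e)+\eta\,G(z,y), \tag{4}$$
with $\eta>0$ small, so that the detectors can move the means only slowly.

Under the cyclic order the adversary can time the errors to disturb this averaging. We therefore attach to each pool a much smaller *relay* $\mathbf t_e\in\{\pm1\}^T$, with mean $r_e$, which is updated first and records $z_e$. With $U(\mathbf t_e)$ defined by (3) for length $T$, the energy is
$$E=\sum_e\Big[U(\mathbf s_e)+U(\mathbf t_e)+\tfrac12(z_e-r_e)^2\Big]+\eta\,G(z,y). \tag{5}$$
These two networks give the main result.

**Theorem 1.** *For every $\epsilon\in(0,1)$ there are $\kappa,C>0$ such that, for all large $n$ and for each of the two update orders, some Hopfield network on $n$ neurons has the following properties.*

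1. *Each neuron has at most $C$ connections. All weights and thresholds are integers of absolute value at most $C$.*
2. *There is a set of at least $2^{\kappa n}$ memories such that, whenever $2p+4\rho\le1-\epsilon$, each is recovered exactly from every $(p,\rho)$-corruption within $C\ln n$ sweeps, with probability at least $1-\exp(-\kappa n)$.*
3. *For the cyclic order and $p=0$, recovery is certain. Thus each of these memories is $(1-\epsilon)n/4$-stable.*

The proof, given in the Supplementary Info, has three steps. The first sweep brings the energy down to about $\eta\,d(z,c)$, whatever the initial state of the detectors. This is too little energy to leave the region around $c$. Finally, that region contains only one fixed point. Only the first step uses the update order.

The range of noise in Theorem 1 cannot be enlarged.

**Theorem 2.** *Fix $p\in[0,1/2]$ and $\rho\ge0$ with $2p+4\rho\ge1$. Suppose that some decoder, possibly randomized, recovers each of $M_n$ words in $\{0,1\}^n$ from every $(p,\rho)$-corruption with probability at least $2/3$. Then $M_n=2^{o(n)}$. If $2p+4\rho>1$, then $M_n=O(1)$.*

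Letting $\epsilon$ tend slowly to zero gives the best possible number of memories at the robustness index of [4].

**Corollary 1.** *For every function $m(n)=o(n)$ and either update order, there is a family of Hopfield networks storing at least $2^{m(n)}$ memories with robustness index $1/2$. For the cyclic order these memories are also $(1/4-o(1))n$-stable.*

At positive rate, the first property is excluded by Shannon's converse and the second by Plotkin's bound [9].

**Discussion.** Conventional algorithms correct a fraction $1/4-\epsilon$ of worst-case errors in linear time [10, 11]. They have a clean workspace, and they can reread the received word. Theorem 1 shows that energy descent reaches the same threshold with neither.

Several ingredients come from earlier work. The code $\mathcal C$ is a Tanner code [12] on an expander, of the kind studied by Barg and Zémor [13] and Roth and Skachek [11], concatenated with a Hadamard code. The pools are a binary version of the neural integrators of [14, 15]. Slow visible units read by a few threshold units also appear in [8], where the separation of time scales is a parameter of the model. The function $G$ is built using McShane's extension formula [16] and approximation by ridge functions [17]. Theorem 2 is Plotkin's argument combined with a standard symmetrizing attack; compare [18, 19]. What is new here is an energy landscape whose basins extend to the threshold (1), together with a way to enter those basins from an arbitrary state of the auxiliary neurons.

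The construction has limits. The rate $\kappa$ is extremely small, and the weights are designed rather than learned as in [4, 20]. We also do not know whether the fraction $1/4$ can be approached when the adversary chooses the order of the first sweep. For a sufficiently small fraction of errors, Section VII obtains any rate below $1$ under every order. The optimal trade-off between rate and radius remains open.

# Supplementary Info

Fix $\epsilon\in(0,1)$, and let $\delta\le\epsilon/20$ be a power of $1/2$. In the proof of Theorem 1, all constants depend only on $\delta$. We write $[m]=\{1,\dots,m\}$ and $t_+=\max(t,0)$.

We use Hoeffding's inequality [22] in the following form. Let $S$ be a sum of $k$ variables with values in an interval of length $b$, either independent or sampled without replacement from a finite list. Then $\mathbb P(S-\mathbb ES\ge t)\le\exp(-2t^2/(kb^2))$ for $t>0$.

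## I. The code and its norm

Let $D=2^{11}\delta^{-5}$, and let $\mathbb F$ be the field with $D$ elements. Let $A,B\subset\mathbb F^D$ consist of the value tables of polynomials of degree less than $2\delta D$ and $(1-\delta)D$, respectively. Both contain the constant words. Distinct words of $A$ differ in more than $(1-2\delta)D$ places, and distinct words of $B$ differ in more than $\delta D$ places.

By [21, Theorem 1.1], for every $N$ there is a bipartite multigraph on $N+N$ vertices that is a union of $D$ perfect matchings and whose nontrivial eigenvalues have absolute value at most $2\sqrt{D-1}$. Write the matchings as permutations $\pi_1,\dots,\pi_D$ of $[N]$. Then every $u\in\mathbb R^N$ with mean $\bar u$ satisfies
$$\sum_{i=1}^N\Big(\frac1D\sum_{b=1}^Du_{\pi_b(i)}-\bar u\Big)^2\le\frac4D\sum_{j=1}^Nu_j^2. \tag{6}$$

Consider the tuples $(w^1,\dots,w^N)\in B^N$ such that
$$f^i:=\big(w_b^{\pi_b(i)}\big)_{b\in[D]}\in A\qquad\text{for every } i\in[N]. \tag{7}$$
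We call the indices $i$ *checks*. These tuples form a vector space of dimension at least $N(1-\delta)D-N(1-2\delta)D=\delta DN$, so there are at least $2^N$ of them.

The number $q=|B|$ is a power of two. Index the rows $h_w\in\{\pm1\}^q$ of a Hadamard matrix by $w\in B$. The code $\mathcal C$ consists of the words $c=(h_{w^1},\dots,h_{w^N})$ for which (7) holds. For $z\in\mathbb R^{qN}$, we write $z^j\in\mathbb R^q$ for its $N$ blocks and $z_e$ for its $qN$ coordinates.

On $\mathbb R^q$, put $\langle u,v\rangle=\frac1q\sum_ku_kv_k$ and $|u|_1=\frac1q\sum_k|u_k|$, and define
$$\|u\|=\max_w\langle u,h_w\rangle_++\max_w\langle-u,h_w\rangle_+ .$$
The $h_w$ form an orthonormal basis, so this is a norm, and
$$\|h_w\|=1,\qquad \|h_w-h_{w'}\|=2\ \ (w\ne w'),\qquad \|u\|\le2|u|_1\le2\|u\|_\infty. \tag{8}$$
The distance used in the main text is
$$d(z,z')=\sum_j\|z^j-z'^j\|,\qquad\text{so that}\qquad d(z,z')\le\frac2q\sum_e|z_e-z'_e|. \tag{9}$$

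## II. A quadratic energy that measures distance to the code

Put $\gamma=\delta/(8q)$. Say that $z\in[-1,1]^{qN}$ is *near* $c\in\mathcal C$ if $d(z,c)\le(1-5\delta)N$. For $G$ as in (2), let $y_k^*(z)$ be $1$ if $\ell_k(z)>0$ and $0$ otherwise. Thus $y^*(z)$ minimizes $G(z,\cdot)$. The symbol $\partial_e$ denotes the derivative in $z_e$, with $y$ held fixed.

**Proposition 1.** *There are integer constants $K_0,K\ge1$ and, for every $N$, a polynomial $G$ of the form (2) with $K_0N$ detectors, such that whenever $z$ is near $c\in\mathcal C$,*
$$|G(z,y^*(z))-d(z,c)|\le4\delta N, \tag{10}$$
$$\sum_e(z_e-c_e)\,\partial_eG(z,y^*(z))\ge2\gamma\sum_e|z_e-c_e|. \tag{11}$$
*Each variable occurs in at most $K$ monomials of $G$. The coefficients, apart from the constant term, lie in a finite set of rationals independent of $N$. For all $z$ in the cube and all $y$, each of $|\partial_eG|$, $|\partial_e^2G|$ and $\sum_k|\partial_e\ell_k|$ is at most $K$.*

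We first find a smooth local function with these properties, and then represent it by detectors. The *view* of block $j$ is the list of $D^2+1$ blocks
$$V_j(z)=\Big(z^j,\ \big(z^{\pi_b\pi_a^{-1}(j)}\big)_{a,b\in[D]}\Big).$$

**Lemma 1.** *There is a smooth function $\phi$ on $(\mathbb R^q)^{D^2+1}$, independent of $N$, such that $F(z)=\sum_j\phi(V_j(z))$ satisfies*
$$|F(z)-d(z,c)|\le3\delta N,\qquad \sum_e(z_e-c_e)\,\partial_eF(z)\ge4\gamma\sum_e|z_e-c_e|$$
*whenever $z$ is near $c\in\mathcal C$.*

*Proof:* Write the argument of $\phi$ as $v=(v_0,(v_{ab}))$. Lipschitz constants, balls and distances to sets in this space refer to the sup norm.

*Step 1: views that identify a block.* For $a\in[D]$ and $f\in A$, let
$$\Delta_a(f,v)=\frac1D\sum_{b}\min\{\|v_{ab}-h_w\|:\ w\in B,\ w_b=f_b\}.$$
This is $2$-Lipschitz in $v$. By (8) and the minimum distance of $A$,
$$\Delta_a(f,v)+\Delta_a(f',v)\ge2-4\delta\qquad(f\ne f').$$

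For $w\in B$, let $\Omega_w$ be the set of $v$ with the following property: for all but at most $\delta D/2$ values of $a$, some $f\in A$ has $f_a=w_a$ and $\Delta_a(f,v)\le1-3\delta$. This set is nonempty because $A$ and $B$ contain the constants.

Let $v\in\Omega_w$ and $v'\in\Omega_{w'}$, with $w\neq w'$. The words $w,w'$ differ in more than $\delta D$ places, so some $a$ with $w_a\ne w'_a$ is exceptional for neither. The corresponding words $f,f'$ are distinct. Hence
$$2-4\delta\le\Delta_a(f,v)+\Delta_a(f',v)\le2-6\delta+2\|v-v'\|_\infty .$$
The sets $\Omega_w$ are therefore at distance at least $\delta$ from one another.

*Step 2: the function $\phi$.* Define
$$g_w(u)=\|u-h_w\|+\delta\big(1-\langle u,h_w\rangle\big),\qquad \phi_0(v)=\min_{w\in B}\Big[g_w(v_0)+\frac3\delta\operatorname{dist}(v,\Omega_w)\Big].$$
The Lipschitz constant of $\phi_0$ is at most $3+3/\delta\le4/\delta$. When $\|u\|_\infty\le2$, we have $g_w(u)-g_{w'}(u)\le2+2\delta\le3$. By Step 1, it follows that $\phi_0(v)=g_w(v_0)$ for all $v\in\Omega_w$ with $\|v_0\|_\infty\le2$.

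Let $\xi$ be a random vector with a smooth even density supported in $\|\xi\|_\infty\le\delta/4$. Put $\phi(v)=\mathbb E\,\phi_0(v+\xi)$. Then $\phi$ is smooth and $(4/\delta)$-Lipschitz. Suppose that $\|v\|_\infty\le1$ and that the ball of radius $\delta/2$ about $v$ lies in $\Omega_w$. Then for all $v'$ in a neighborhood of $v$,
$$\phi(v')=\nu(v'_0-h_w)+\delta\big(1-\langle v'_0,h_w\rangle\big),\qquad \nu(u):=\mathbb E\|u+\xi_0\|. \tag{12}$$
The function $\nu$ is smooth, convex and even. Therefore $u\cdot\nabla\nu(u)\ge\nu(u)-\nu(0)\ge0$. Also $|\nu(u)-\|u\||\le\delta/2$.

*Step 3: few views fail.* Let $z$ be near $c=(h_{w^j})_j$. Put $u_j=\|z^j-c^j\|\in[0,4]$ and $d=d(z,c)=\sum_ju_j$.

Call a check $i$ *bad* if $\frac1D\sum_bu_{\pi_b(i)}>1-4\delta$. Since $\bar u\le1-5\delta$, inequality (6) shows that there are at most $16d/(D\delta^2)$ bad checks.

Call a block $j$ *bad* if $\pi_a^{-1}(j)$ is a bad check for more than $\delta D/2$ values of $a$, and *good* otherwise. Each check arises from exactly $D$ pairs $(j,a)$, so the number of bad blocks is at most
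$$\frac{32d}{D\delta^3}=\frac{\delta^2d}{64}.$$

If the check $i=\pi_a^{-1}(j)$ is not bad, the word $f^i$ of (7) satisfies $f^i_a=w^j_a$ and $\Delta_a(f^i,V_j(z))\le1-4\delta$. For a good block $j$, the ball of radius $\delta/2$ about $V_j(z)$ thus lies in $\Omega_{w^j}$. Since $1-\langle z^j,c^j\rangle=|z^j-c^j|_1\le2$, formula (12) gives
$$|\phi(V_j(z))-u_j|\le\tfrac52\delta,\qquad \nabla\phi(V_j(z))\cdot\big(V_j(z)-V_j(c)\big)\ge\delta\,|z^j-c^j|_1. \tag{13}$$

At $z=c$ all blocks are good, so $|\phi(V_j(c))|\le1$ for every $j$. For a bad block, the Lipschitz bound then shows that the first left side in (13) is at most $8/\delta+5$, and that the second is at least $-8/\delta$. So each inequality in (13) fails by at most $12/\delta$. The total loss over the bad blocks is at most
$$\frac{12}{\delta}\cdot\frac{\delta^2d}{64}\le\frac{\delta d}4\le\min\Big\{\frac{\delta N}4,\ \frac\delta2\sum_j|z^j-c^j|_1\Big\}.$$
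Summing (13) over $j$ proves both claims, because $\frac\delta2\sum_j|z^j-c^j|_1=4\gamma\sum_e|z_e-c_e|$. ∎

**Lemma 2.** *Let $\phi$ be smooth on $\mathbb R^m$, and let $\gamma_0>0$. There are a quadratic polynomial $Q_0$ and finitely many affine functions $\lambda_k$, all with rational coefficients, such that at every point of $[-1,1]^m$,*
$$\Big|Q_0-\sum_k(\lambda_k)_+-\phi\Big|\le\gamma_0,\qquad \Big\|\nabla Q_0-\sum_{k:\,\lambda_k>0}\nabla\lambda_k-\nabla\phi\Big\|_\infty\le\gamma_0 .$$

*Proof:* The class of functions having such approximations for every $\gamma_0$ is closed under sums and under $C^1$ limits on the cube. Rational polynomials are dense in $C^1$. Every monomial is a rational combination of powers of rational linear forms, by the identity
$$2^kk!\,v_1\cdots v_k=\sum_{\sigma\in\{\pm1\}^k}\sigma_1\cdots\sigma_k\,(\sigma_1v_1+\dots+\sigma_kv_k)^k,$$
in which variables may be repeated. It therefore suffices to treat $P(t)$, where $P$ is a rational polynomial and $t$ is a rational linear form, scaled to take values in $[-1,1]$.

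Choose an integer $M>\max_{[-1,1]}P''$ and put $S(t)=Mt^2/2-P(t)$. Then $S'$ is strictly increasing on $[-1,1]$. For a rational mesh $-1=t_0<\dots<t_k=1$, let
$$\hat S(t)=S(-1)+S'(-1)(t+1)+\sum_{i=1}^k\Big(\big(S'(t_i)-S'(t_{i-1})\big)(t-t_i)\Big)_+ .$$
The slopes of the linear term and of the strictly positive terms in the sum add up to $S'(t_i)$, where $t_i$ is the last mesh point below $t$ (or $t_0$ if $t=-1$). As the mesh is refined, this tends uniformly to $S'(t)$, and hence $\hat S\to S$ uniformly. The function $Mt^2/2-\hat S(t)$ has the required form. ∎

*Proof of Proposition 1:* Apply Lemma 2 to the function $\phi$ of Lemma 1, with $\gamma_0=\gamma/(D^2+1)$. Let $K_0$ be the number of affine functions obtained, and set
$$G(z,y)=\sum_j\Big[Q_0(V_j(z))-\sum_{k=1}^{K_0}y_{jk}\,\lambda_k(V_j(z))\Big].$$
Each coordinate $z_e$ occurs exactly $D^2+1$ times among all the views, since each $\pi_b\pi_a^{-1}$ is a permutation. Hence
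$$|G(z,y^*(z))-F(z)|\le\delta N,\qquad |\partial_eG(z,y^*(z))-\partial_eF(z)|\le\gamma .$$
Lemma 1 now gives (10) and (11). The remaining claims hold because $G$ is a sum of copies of one fixed rational polynomial, and each variable is substituted a bounded number of times. ∎

## III. Pools and network parameters

Set
$$\eta=\frac{\delta}{10^4K^2q},\qquad\beta=K\eta,\qquad\tau=25\beta,\qquad T=\Big\lceil\frac4{\gamma\eta}\Big\rceil .$$
Then choose an even constant $L\ge T$ so large that
$$qT+K_0\le\frac{\delta qL}2,\qquad 2L^2(L+2)\exp(-\beta^2L/2)\le\frac{\tau^2}2. \tag{14}$$
These choices give $1/L\le1/T\le\beta$, as well as $K/L\le\gamma/2$, $L\ge4/\delta^2$ and $8\tau\le\delta$.

Given $n$, let $N=\lfloor n/(qL+qT+K_0)\rfloor$. We use the energy (4) for the random order and (5) for the cyclic order, keeping their additive constants. In the cyclic case, the detectors and relays are numbered before the pools. Any unused neurons have no connections and threshold $0$, so an update sets them to $0$. By (14), for large $n$,
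$$n\le(1+\delta)\,qLN. \tag{15}$$

Both energies are quadratic polynomials in the neurons. By Proposition 1, the networks have bounded degree, and their weights and thresholds lie in a fixed finite set of rationals. Multiplying $E$ by a constant integer $M_0$ clears the denominators without changing the dynamics. This proves part 1 of Theorem 1.

The update rules are as follows. A detector takes the value $y_k^*(z)$. A relay neuron takes the value $+1$ exactly when its threshold in (3) is less than $z_e$. For neuron $a$ of pool $e$, let $z^\circ$ be the vector of means computed with this neuron's spin replaced by $0$. Put $\hat z_e=z^\circ_e$ for the energy (4), and $\hat z_e=r_e$ for (5). Since the energy is quadratic, its value at spin $+1$ minus its value at spin $-1$ is
$$\frac2L\big(\vartheta_a-\hat z_e+\eta\,\partial_eG(z^\circ,y)\big).$$
So the neuron takes the value $+1$ exactly when
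$$\vartheta_a<\hat z_e-\eta\,\partial_eG(z^\circ,y). \tag{16}$$
We call the right side its *drive*. The drive is within $\beta$ of $\hat z_e$ for every state of the detectors.

For real $\mu$, let $\sigma(\mu)\in\{\pm1\}^L$ be the *sorted* pattern that equals $+1$ exactly where $\vartheta_a<\mu$. Its mean is within $1/L$ of the point of $[-1,1]$ closest to $\mu$. This observation and the next lemma also apply to relays, with $T$ in place of $L$.

**Lemma 3.** *We have $0\le U\le2$, and $U$ vanishes on sorted patterns. If $\mu\in[-1,1]$ and $\sigma(\mu-\tau)\le\mathbf s\le\sigma(\mu+\tau)$ coordinatewise, then $|\bar s-\mu|\le2\tau$ and $U(\mathbf s)\le4\tau^2$.*

*Proof:* The bound $U\le2$ is immediate from (3). For the sorted pattern with $m$ positive entries,
$$\frac1L\sum_a\vartheta_as_a=\frac2L\Big(\frac{m^2}L-m\Big)=\frac{\bar s^2-1}2,$$
so $U=0$. Among patterns with a given mean, the sorted one minimizes $U$. Thus $U\ge0$.

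Under the last hypothesis, $|\bar s-\mu|\le\tau+1/L\le2\tau$. Let $\mathbf s'$ be the sorted pattern with mean $\bar s$. It can differ from $\mathbf s$ only where $|\vartheta_a-\mu|\le\tau$, and there are at most $\tau L+1\le2\tau L$ such indices. Hence
$$U(\mathbf s)=\frac1L\sum_a(\vartheta_a-\mu)(s_a-s'_a)\le4\tau^2 .\qquad ∎$$

## IV. The first sweep

For $c\in\mathcal C$, let $\mathcal T_c$ be the set of network states with
$$d(z,c)\le(1-7\delta)N\qquad\text{and}\qquad E\le\eta\,(1-11\delta)N .$$

**Lemma 4.** *Fix any initial state whose pool means $z^{\rm in}$ satisfy $d(z^{\rm in},c)\le(1-16\delta)N$. After one sweep the state lies in $\mathcal T_c$. This holds always for the cyclic order, and with probability at least $1-\exp(-\tau^4qN/2)$ for the random order.*

*Proof:* Call pool $e$ *calm* if two conditions hold during the sweep:

- each of its neurons is updated with a drive within $\tau$ of $z_e^{\rm in}$;
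- $|z_e-z_e^{\rm in}|\le2\tau$ whenever a detector is updated.

At the end of the sweep, a calm pool satisfies the last hypothesis of Lemma 3 with $\mu=z_e^{\rm in}$.

*Cyclic order.* The detectors and relays are updated while $z=z^{\rm in}$. Afterwards each relay is sorted and $|r_e-z_e^{\rm in}|\le1/T\le\beta$. Every drive is then within $2\beta$ of $z_e^{\rm in}$, so all pools are calm. At the end of the sweep, each bracket in (5) is at most $4\tau^2+\frac12(3\tau)^2\le9\tau^2$.

*Random order.* Let $a_1,\dots,a_L$ be the order in which the neurons of pool $e$ are visited. Consider $L+2$ patterns $\mathbf s$, namely the initial state of this pool and the $L+1$ sorted patterns. Call the pool *typical* if each of these patterns satisfies
$$\Big|\sum_{i\in I}(s_{a_i}-\bar s)\Big|\le\beta L\qquad\text{for every interval } I\subseteq[L].$$
By Hoeffding's inequality and (14), a pool is atypical with probability at most $\tau^2/2$. The relative orders within different pools are independent. So, except with probability $\exp(-\tau^4qN/2)$, at most $\tau^2qN$ pools are atypical.

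We claim that a typical pool is calm, whatever the other neurons do. Let $\zeta=z_e-z_e^{\rm in}$. Consider a run of at most $L/2$ consecutive updates of this pool, throughout which $|\zeta|\le m$. The drives are within $m+2\beta$ of $z_e^{\rm in}$. The new spins therefore lie between those of the two patterns $\sigma(z_e^{\rm in}\pm(m+2\beta))$, whose means are within $m+3\beta$ of $z_e^{\rm in}$. Apply typicality to these two patterns and to the old spins. It follows that over the run, $\zeta$ changes by at most
$$\tfrac12(m+3\beta)+2\beta=\tfrac12(m+7\beta).$$

Let $m_1$ be the maximum of $|\zeta|$ over the first $L/2$ updates of the pool, and $m_2$ its maximum over all $L$ updates. Then
$$m_1\le\tfrac12(m_1+7\beta),\qquad m_2\le m_1+\tfrac12(m_2+7\beta).$$
Hence $m_1\le7\beta$ and $m_2\le21\beta$. All drives are within $23\beta\le\tau$ of $z_e^{\rm in}$, which proves the claim.

*Energy after the sweep.* In both cases we may now assume that at most $\tau^2qN$ pools are not calm. By Lemma 3 and the bound on the brackets in (5), the terms of $E$ other than $\eta G$ sum to at most $11\tau^2qN$.

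Let $\omega_e$ be the largest value of $|z_e-z_e^{\rm in}|$ at a detector update or at the end of the sweep. Then
$$\sum_e\omega_e\le(2\tau+2\tau^2)qN\le4\tau qN .$$
Let $(z^{\rm out},y)$ be the final means and detectors. If $y_k\ne y_k^*(z^{\rm in})$, then exactly one of $\ell_k(z^{\rm in})$ and the value of $\ell_k$ at the update of $y_k$ is positive. Consequently $|\ell_k(z^{\rm in})|\le\sum_e|\partial_e\ell_k|\,\omega_e$. Summing over such $k$ gives
$$G(z^{\rm in},y)\le G(z^{\rm in},y^*(z^{\rm in}))+K\sum_e\omega_e .$$
Replacing $z^{\rm in}$ by $z^{\rm out}$ on the left adds at most another $K\sum_e\omega_e$. By (10),
$$\frac E\eta\le(1-12\delta)N+\Big(8K\tau+\frac{11\tau^2}\eta\Big)qN=(1-12\delta)N+7075K^2\eta\,qN\le(1-11\delta)N .$$
Finally, (9) gives $d(z^{\rm out},z^{\rm in})\le8\tau N\le\delta N$, so $d(z^{\rm out},c)\le(1-15\delta)N$. ∎

## V. Convergence to the memory

Let $\mathbf x^c$ be the state in which every spin of pool $e$ and of its relay equals $c_e$, the detectors equal $y^*(c)$, and the unused neurons are $0$. Its energy is $\eta G(c,y^*(c))\le4\delta\eta N$, so $\mathbf x^c\in\mathcal T_c$.

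**Proposition 2.** *The state $\mathbf x^c$ is a memory. From any state of $\mathcal T_c$, the dynamics reaches $\mathbf x^c$ within $O(\ln n)$ sweeps, whatever the order within each sweep.*

Call a neuron *unstable* if updating it would flip it. The proof uses the following bound.

**Lemma 5.** *If $z$ is near $c$ and the state has $W$ unstable neurons, then its Hamming distance from $\mathbf x^c$ is at most a constant times $W$.*

*Proof:* Call a coordinate $e$ *settled* if there is no unstable neuron in pool $e$, in its relay, or among the detectors $k$ with $\partial_e\ell_k\ne0$. At most $KW$ coordinates are unsettled. For a settled coordinate, $\partial_eG(z,y)=\partial_eG(z,y^*(z))$, and $|\hat z_e-z_e|\le1/T$ in (16).

Suppose that $e$ is settled, $c_e=1$ and $z_e<1$. The first index $a$ at which pool $e$ has spin $-1$ satisfies $\vartheta_a\le z_e+1/L$. That neuron is stable, so (16) gives $\eta\,\partial_eG(z^\circ,y)\ge-2/T$. Therefore
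$$\partial_eG(z,y)\ge-\frac2{\eta T}-\frac KL\ge-\gamma .$$
If instead $c_e=-1$ and $z_e>-1$, the last index with spin $+1$ has $\vartheta_a\ge z_e-1/L$, and the same argument gives $\partial_eG(z,y)\le\gamma$.

Thus a settled coordinate contributes at most $\gamma|z_e-c_e|$ to the left side of (11). An unsettled one contributes at most $2K$. It follows from (11) that
$$\gamma\sum_e|z_e-c_e|\le2K^2W .$$
The number of pool neurons that disagree with $\mathbf x^c$ is $\frac L2\sum_e|z_e-c_e|\le LK^2W/\gamma$. Any other neuron that disagrees with $\mathbf x^c$ is either unstable or connected to one of these pool neurons. Degrees are bounded, so the lemma follows. ∎

*Proof of Proposition 2:* We first show that updates preserve $\mathcal T_c$. An update does not raise $E$. By (9), it changes $d(z,c)$ by at most $4/(qL)\le\delta N$, so the new $z$ is still near $c$. Since $U\ge0$, we have $E\ge\eta\,G(z,y^*(z))$. Then (10) gives
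$$d(z,c)\le E/\eta+4\delta N\le(1-7\delta)N,$$
so the new state lies in $\mathcal T_c$.

Let $\hat E=M_0E+\frac12\sum_ix_i$. A flip from $0$ to $1$ lowers $M_0E$ by at least $1$, and a flip from $1$ to $0$ does not raise it. Every flip thus lowers $\hat E$ by at least $1/2$. So the dynamics reaches a fixed point in $\mathcal T_c$. By Lemma 5 with $W=0$, this point is $\mathbf x^c$, which is therefore a memory.

For the time bound, let $X=\hat E(\mathbf x)-\hat E(\mathbf x^c)$. We have just seen that $X\ge1/2$ on $\mathcal T_c\setminus\{\mathbf x^c\}$. Degrees and weights are bounded, so $X$ is at most a constant times the Hamming distance to $\mathbf x^c$. Hence $X=O(n)$, and Lemma 5 gives $X=O(W)$.

A neuron that is unstable at the start of a sweep either flips during that sweep or has a neighbor that does. Each sweep therefore makes $\Omega(W)$ flips, and so reduces $X$ by a constant fraction. After $O(\ln n)$ sweeps, $X<1/2$. ∎

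## VI. Proofs of Theorems 1, 2 and Corollary 1

*Proof of Theorem 1:* Part 1 was proved in Section III. The states $\mathbf x^c$, for $c\in\mathcal C$, are at least $2^N$ distinct memories, and $N=\Omega(n)$.

After the $p$-corruption of $\mathbf x^c$, the pool means are $(1-2p)c_e+\xi_e$. The $\xi_e$ are independent and centered, with $|\xi_e|\le2$ and variance at most $1/L$. Thus $\mathbb E|\xi_e|\le\delta/2$. By Hoeffding's inequality, $\sum_e|\xi_e|\le\delta qN$ except with probability $\exp(-\delta^2qN/8)$. When $p=0$ this bound holds surely. By (8) and (9), the means are then within distance $(2p+2\delta)N$ of $c$.

Each adversarial flip changes this distance by at most $4/(qL)$. By (15), these flips together add at most $4\rho(1+\delta)N\le(4\rho+\delta)N$. Whatever the adversary does,
$$d(z^{\rm in},c)\le(2p+4\rho+3\delta)N\le(1-16\delta)N .$$
Lemma 4 and Proposition 2 now give recovery within $O(\ln n)$ sweeps. The failure probability is at most $\exp(-\delta^2qN/8)+\exp(-\tau^4qN/2)$, and it is zero for the cyclic order with $p=0$. Taking $\kappa$ small and $C$ large completes the proof. ∎

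*Proof of Theorem 2:* If $p=1/2$, the $p$-corruption is independent of the word, so $M_n\le1$. Assume $p<1/2$, and fix $\lambda$ with $\lambda(1/2-p)<\rho$. We claim that for large $n$, no two of the words are within distance $\lambda n$.

Suppose that two are, and let $S$ be the set of positions where they differ. Given either word, the adversary selects each position of $S$ that is still correct, independently with probability $(1/2-p)/(1-p)$. It flips the selected bits if there are at most $\rho n$ of them. Their number is binomial with mean $|S|(1/2-p)\le\lambda(1/2-p)n$, so the budget suffices with probability $1-o(1)$.

Without the budget, the result would be uniform on $S$ and independent of the other bits, so it would have the same law for both words. The two success probabilities therefore sum to at most $1+o(1)<4/3$. This proves the claim.

Among $M\ge2$ binary words of length $m$, each position separates at most $M^2/4$ pairs. So some pair is within distance $\frac M{M-1}\cdot\frac m2$. If $2p+4\rho>1$, we may take $\lambda>1/2$, and this bounds $M_n$ by a constant.

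If $2p+4\rho=1$, every $\lambda<1/2$ is allowed. Suppose that $M_n\ge2^{2Rn}$ for a fixed $R>0$ and infinitely many $n$. Then at least $2^{Rn}$ words share their first $\lfloor Rn\rfloor$ bits. Two of these are within distance $(1-R+o(1))n/2$, contradicting the claim. ∎

*Proof of Corollary 1:* For each $k\ge2$, let $\kappa_k$ be the constant of Theorem 1 for $\epsilon=1/k$. Choose $n_2<n_3<\cdots$ so that, for $n\ge n_k$, the theorem applies and $\kappa_kn\ge\max\{m(n),k\}$. For $n_k\le n<n_{k+1}$, use the network with $\epsilon=1/k$. It has at least $2^{m(n)}$ memories that tolerate every $p\le(1-1/k)/2$, with failure probability at most $\exp(-k)$. For the cyclic order they are also $(1-1/k)n/4$-stable. ∎

## VII. High-rate storage

At the other end of the trade-off, a much simpler network suffices. It combines the expansion argument of Sipser and Spielman [23] with integer constraints, which were used for non-binary associative memories in [24].

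**Theorem 3.** *For every $R<1$ there are $\rho>0$ and an integer $m$ such that, for all large multiples $n$ of $m$, some Hopfield network on $n$ neurons has at least $2^{Rn}$ memories that are $\rho n$-stable, whatever the order within each sweep.*

*Proof:* Choose $m$ with $8\log_2(m+1)/m\le1-R$, and put $\alpha=1/(12000m^2)$. Take eight independent uniformly random partitions of $[n]$ into groups of size $m$.

For a set $S$ of size $s\le\alpha n$, reveal one at a time the $8s$ groups that contain its elements. Each repeats an earlier group with conditional probability at most $2sm/n$. The probability that some set of size $s$ has at least $2s$ repeats is therefore at most
$$\binom ns\,2^{8s}\Big(\frac{2sm}n\Big)^{2s}\le\Big(\frac{3000\,m^2s}n\Big)^s\le4^{-s}.$$
These bounds sum to less than $1$. So we can fix partitions for which every nonempty $S$ of size at most $\alpha n$ has fewer than $2|S|$ repeats. A group containing $k\ge2$ elements of $S$ accounts for $k-1\ge k/2$ repeats. Hence more than $4|S|$ groups meet $S$ in exactly one element.

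Let $H$ be the incidence matrix of groups against neurons, with columns $H_i$. By the pigeonhole principle, some vector $\mathbf b$ has at least $2^n(m+1)^{-8n/m}\ge2^{Rn}$ binary solutions of $H\mathbf x=\mathbf b$. Take the energy $E=\|H\mathbf x-\mathbf b\|_2^2$.

Let $\mathbf x^*$ be a solution, and suppose that $v=\mathbf x-\mathbf x^*$ has $s$ nonzero entries, where $0<s\le\alpha n$. The choice of partitions and the Cauchy–Schwarz inequality give
$$4s<E\le8ms .$$
In particular, $\mathbf x^*$ is a strict local minimum and so a memory. Correcting a wrong bit $i$ changes the energy by $8-2v_iH_i^\top Hv$. These $s$ changes sum to $8s-2E<0$, so $\mathbf x$ is not a fixed point.

Now put $\rho=\alpha/(4m)$ and start within distance $\rho n$ of $\mathbf x^*$. The energy never exceeds $2\alpha n$, so the distance never lies in $[\alpha n/2,\alpha n]$. Since the distance changes by at most one per update, it stays below $\alpha n/2$. The dynamics therefore ends at $\mathbf x^*$. ∎
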